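\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\bool}{\mathbb{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\GNN}{\mathsf{GNN}}
\newcommand{\slp}{\mathsf{GNN}_{\mathsf{slp}}}
\newcommand{\gnn}{\mathsf{gnn}}
\newcommand{\vcdim}{\mathsf{VC}\text{-}\mathsf{dim}}
\newcommand{\wlone}{$1$-\textsf{WL}}
\newcommand{\oms}{\{\!\!\{}
\newcommand{\cms}{\}\!\!\}}

\title{\bfseries WL meet VC, from scratch}
\author{Claude}
\date{Autonomous unpublished manuscript}

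\begin{document}
\maketitle

\begin{abstract}
Morris, Geerts, T\"onshoff, and Grohe showed that the Vapnik--Chervonenkis (VC) dimension of graph neural networks (GNNs) with piecewise polynomial activation functions is at most polynomial in the size of the network and logarithmic in the number of Weisfeiler--Leman colors of an input graph. Their proof translates GNNs into feedforward networks and rests on Warren's bound from real algebraic geometry. Here, we prove their theorem in full, with explicit constants, using only the extreme and intermediate value theorems, linear algebra, and the pigeonhole principle. The main observation is that the theorem needs only a weak form of Warren's bound, which follows from maximizing a single explicit polynomial. We also include short proofs of the accompanying results for graphs of bounded order and for weights of bounded bitlength.
\end{abstract}

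\section{Introduction}
Graph neural networks (GNNs) are a standard model for learning from molecules, social networks, and other relational data~\citep{Gil17}. Which graphs they can tell apart is governed by the $1$-dimensional Weisfeiler--Leman algorithm (\wlone)~\citep{Mor19,Xu19}. \citet{Mor23} discovered that the same algorithm also controls their VC dimension and hence the number of samples needed for learning. Their main upper bound, Theorem~6 in the arXiv version, concerns GNNs with $L$ layers and $P$ parameters on graphs with at most $u$ colors each. For ReLU networks, it reads $\cO(LP\log(uP))$, no matter how large the graphs are.

While the statement is simple, the proof has several stages. The GNN is unrolled into a feedforward neural network (FNN) for each graph, these networks are joined, and their units are merged according to the colors. The analysis of \citet{Bar19} is then repeated for the resulting network. That analysis, in turn, imports its central estimate, a version of the bound of \citet{War68} on sign patterns of polynomials, whose standard proof uses the theorems of Sard and B\'ezout.

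We give a direct proof that imports none of these results. Concretely, our contributions are as follows.
\begin{enumerate}
\item We isolate a counting lemma that suffices for the theorem and prove it in three short paragraphs; see Lemma~\ref{lem:patterns}. It needs no general position argument and no relation between the numbers of polynomials and variables.
\item We derive all three cases of the theorem by applying the lemma and the pigeonhole principle once per layer to a finite set of parameter vectors; see Theorem~\ref{thm:main}.
\item For completeness, we condense known arguments for the other bounds of \citet{Mor23}; see Propositions~\ref{prop:order} and~\ref{prop:bits}.
\end{enumerate}
Altogether, the proof of the theorem, \emph{including the estimate that earlier proofs cite}, takes little more than a page. Table~\ref{tab:overview} compares it with the original one.

\begin{table}[t]
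\centering
\small
\caption{The two proofs of Theorem~\ref{thm:main}.}\label{tab:overview}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Step} & \textbf{\citet{Mor23}} & \textbf{This paper}\\
\midrule
Using the colors & build, join, and collapse FNNs & count equal functions once\\
Counting patterns & Warren's bound (cited) & Lemma~\ref{lem:patterns} (proved)\\
Passing a layer & refine a partition of $\Rb^P$ & keep the most frequent pattern\\
Solving for the dimension & AM--GM and a cited estimate & $y\le 2^y$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
We review the closest results and name the ideas that we borrow.

\paragraph{VC dimension of GNNs} \citet{Sca18} bounded the VC dimension of an early GNN model in terms of the graphs' order. The idea of replacing the order by the number of colors is due to \citet{Mor23}, and \citet{DIn25} carried it over to Pfaffian activation functions. \citet{Dan24} simplified the bitlength lower bound of \citet{Mor23} and strengthened it to width and depth one. They do not treat the upper bound in terms of colors. See \citet{Vas25} for a survey.

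\paragraph{VC dimension of FNNs} \citet{Gol95} used Warren's bound to estimate the VC dimension of classes with real parameters. \citet{Bar98} observed that one can fix the active pieces of the activation functions one layer at a time, after which the inputs to the next layer are polynomials in the parameters. \citet{Bar19} refined this argument, including its treatment of piecewise constant functions. Our induction is a pigeonhole version of theirs.

\paragraph{Patterns of polynomials} The above works on FNNs use Warren's bound as a black box. In the form quoted by \citet{Bar19}, it says that $s$ polynomials of degree at most $D$ in $k\le s$ variables have at most $2(2esD/k)^k$ binary sign patterns; see \citet[Theorem~8.3]{Ant99} for a proof. Lemma~\ref{lem:patterns} is a weaker statement of the same kind, and the devices in its proof are classical. Counting components through critical points goes back to Oleinik, Petrovskii, Thom, and \citet{Mil64}. Adding high powers of the variables, so that the critical equations become rewriting rules, is used in algorithmic real algebraic geometry~\citep[Chapter~12]{Bas06}. \citet{Ron01} bounded the number of zero patterns by a dimension count.

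\section{Preliminaries}
We write $\Nb$ for the positive integers, $[n]$ for $\{1,\dots,n\}$, and $\oms\dots\cms$ for multisets. Logarithms have base two, and the degree of a polynomial is its total degree.

\paragraph{Graphs} Graphs are finite, nonempty, simple, and undirected. Each vertex $v$ of a graph $G$ has a set of neighbors $N(v)$ and a \emph{feature} $a(v)$, a row vector in $\Rb^d$. The \emph{order} of $G$ is $|V(G)|$.

\subsection{The Weisfeiler--Leman algorithm}
The \wlone{} assigns to a vertex $v$ the \emph{colors}
\[
C_0(v)\coloneqq a(v),\qquad C_t(v)\coloneqq\bigl(C_{t-1}(v),\oms C_{t-1}(w)\mid w\in N(v)\cms\bigr).
\]
The induced partitions of $V(G)$ get finer with $t$ and no longer change after $|V(G)|$ iterations. The number of classes in the final partition is the \emph{color complexity} of $G$. Hence, it bounds the number of values of every $C_t$ on $G$. Two graphs are \emph{distinguished after $L$ iterations} if their multisets of $C_L$-colors differ.

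\subsection{Graph neural networks}
An $L$-layer GNN starts from $\hb^{(0)}_v\coloneqq a(v)$. For $t$ in $[L]$, it computes a vector $\hb^{(t)}_v$ as a function of $\hb^{(t-1)}_v$ and $\oms\hb^{(t-1)}_w\mid w\in N(v)\cms$. Its \emph{readout} then maps $\oms\hb^{(L)}_v\mid v\in V(G)\cms$ to a real number. By induction on $t$, every GNN satisfies
\begin{equation}\label{eq:wl}
C_t(v)=C_t(w)\quad\Longrightarrow\quad\hb^{(t)}_v=\hb^{(t)}_w,
\end{equation}
also for vertices of different graphs. The class of all such GNNs is $\GNN(L)$. A GNN is \emph{simple} if it sums each multiset and its remaining functions are multilayer perceptrons. With single-layer perceptrons of width $d$, we obtain the class $\slp(d,L)$, given by
\begin{equation}\label{eq:gnn}
\begin{aligned}
\hb^{(t)}_v&\coloneqq\sigma_t\Bigl(\hb^{(t-1)}_v\mW^{(t)}_1+\sum_{w\in N(v)}\hb^{(t-1)}_w\mW^{(t)}_2+\mathbf{b}^{(t)}\Bigr),\\
\gnn_\Theta(G)&\coloneqq\sigma_{L+1}\Bigl(\sum_{v\in V(G)}\hb^{(L)}_v\mathbf{w}+\beta\Bigr).
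\end{aligned}
\end{equation}
Here, $\mW^{(t)}_1,\mW^{(t)}_2\in\Rb^{d\times d}$, $\mathbf{b}^{(t)}\in\Rb^d$, $\mathbf{w}\in\Rb^{d\times1}$, and $\beta\in\Rb$. Layer $t\le L$ has $P_t\coloneqq2d^2+d$ parameters, and the readout, layer $L+1$, has $P_{L+1}\coloneqq d+1$. Together they form a vector $\Theta$ that ranges over $\Rb^P$, where $P\coloneqq d(2dL+L+1)+1$.

The \emph{activation functions} $\sigma_t\colon\Rb\to\Rb$ act entrywise. As in \citet{Mor23}, they are fixed as part of the architecture and may differ between layers. Such a function is \emph{piecewise polynomial with $p$ pieces and degree $\delta$} if $\Rb$ can be partitioned into at most $p$ intervals on each of which it is a polynomial of degree at most $\delta$. The intervals may be of any kind, including single points, and continuity is not required.

\paragraph{Notation} Among the graphs with features in $\Rb^d$, those of color complexity at most $u$ form the class $\cG_{d,\le u}$. Those with features in $\{0,1\}^d$ form $\cG^\bool_d$, and its members of order at most $n$ form $\cG^\bool_{d,n}$. We let $m_{n,d,L}$ be the largest size of a subset of $\cG^\bool_{d,n}$ whose graphs are pairwise distinguished after $L$ iterations.

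\paragraph{VC dimension of GNNs} A class $\mathcal{C}$ of GNNs \emph{shatters} the graphs $G_1,\dots,G_m$ if, for each $T\subseteq[m]$, some member of $\mathcal{C}$ outputs at least $2/3$ on $G_i$ for $i\in T$ and at most $1/3$ for $i\notin T$. The supremum of such $m$, over graphs from a class $\mathcal{X}$, is $\vcdim_{\mathcal{X}}(\mathcal{C})$.

\paragraph{Bitlength of GNNs} A class has \emph{bitlength} at most $b$ if $b$ bits suffice to write any one of its weights or of the numbers describing its activation functions.

\section{WL meet VC, from scratch}
We begin with the main theorem, in which neither the graphs' order nor the precision of the features and weights is restricted. All proofs are given in Appendix~\ref{app:proofs}.

\begin{theorem}[{\citealp[Theorem~6]{Mor23}}]\label{thm:main}
Let $d,L,p,u\in\Nb$, and let the activation functions be piecewise polynomial with $p$ pieces and degree $\delta\ge0$. Then
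\[
\vcdim_{\cG_{d,\le u}}\bigl(\slp(d,L)\bigr)\le
\begin{cases}
\cO(P\log(puP)) & \text{if }\delta=0,\\
\cO(LP\log(puP)) & \text{if }\delta=1,\\
\cO(LP\log(puP)+L^2P\log\delta) & \text{if }\delta>1.
\end{cases}
\]
\end{theorem}

We obtain the three cases from the single explicit bound
\begin{equation}\label{eq:explicit}
\vcdim_{\cG_{d,\le u}}\bigl(\slp(d,L)\bigr)\le 2Q\log(8pudDQ),
\end{equation}
where $D\coloneqq1+\delta+\dots+\delta^{L+1}$, and where $Q\coloneqq P$ if $\delta=0$ and $Q\coloneqq(L+2)P$ otherwise. The only auxiliary result is the following.

\begin{lemma}\label{lem:patterns}
Let $s,p,D\in\Nb$, let $f_1,\dots,f_s$ be real polynomials of degree at most $D$ in $k\ge0$ variables, and partition $\Rb$ into at most $p$ intervals. Define the \emph{pattern} of $\xb\in\Rb^k$ as the list of the intervals containing $f_1(\xb),\dots,f_s(\xb)$. Then there are at most $(2spD)^k$ patterns.
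\end{lemma}

The idea is to take a polynomial $g$ whose zero set separates representatives of the patterns, and to consider $\lambda g^2-\sum_jx_j^{2M}$ with $M>\deg g$. For large $\lambda$, each representative gives rise to its own local maximum. At these maxima, $x_j^{2M-1}$ equals a polynomial of lower degree, so a count of monomials bounds their number.

To deduce the theorem, we choose one parameter vector for each of the $2^m$ labelings of $m$ shattered graphs. In each layer, we keep only those vectors that select the most frequent combination of pieces of the activation function. By \eqref{eq:wl} and the lemma, there are few combinations to choose from. Yet in the end only one vector remains, so $m$ must be small.

We next turn to the two companion results. In the non-uniform regime, the graphs' order is bounded while the GNNs' width is not.

\begin{proposition}[{\citealp[Propositions~1 and~2]{Mor23}}]\label{prop:order}
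For $n,d,L\in\Nb$, we have $\vcdim_{\cG^\bool_{d,n}}(\GNN(L))=m_{n,d,L}$. If the input features are one-hot encoded, simple GNNs of width $\cO(nm_{n,d,L})$ attain this value.
\end{proposition}

In the uniform regime, where the order is unbounded, a fixed width already gives infinite VC dimension.

\begin{proposition}[{\citealp[Theorem~4 and Proposition~5]{Mor23}; \citealp{Dan24}}]\label{prop:bits}
For $d,L\in\Nb$, there are piecewise linear activation functions with four pieces such that, for each $b\in\Nb$, the class $\slp(d,L)$ has a subfamily of bitlength $\cO(b)$ whose VC dimension on $\cG^\bool_d$ equals $b$. The shattered graphs can be chosen to have color complexity $2^{b-1}$. In particular, $\vcdim_{\cG^\bool_d}(\slp(d,L))=\infty$.
\end{proposition}

Thus, the logarithmic dependence on $u$ in Theorem~\ref{thm:main} is necessary.

\paragraph{Discussion} Compared with Warren's bound, Lemma~\ref{lem:patterns} loses a factor of roughly $k^k$. Since $k\le P$, this loss adds only $\cO(Q\log P)$ to the VC dimension bound, a term that the theorem contains anyway. In return, we can multiply all polynomials into one and never have to study how their zero sets intersect. Moreover, the proof uses the graphs only to count the distinct functions of $\Theta$ computed in a layer. Hence, $u$ may be replaced by a bound on the number of colors per graph after $L$ iterations.

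\section{Limitations and future work}
Our contribution is the proof, and the asymptotic bounds are those of \citet{Mor23}. Lemma~\ref{lem:patterns} cannot replace Warren's bound in applications where the factor $k^k$ matters. Further, its degree reduction is specific to polynomials. It would be interesting to find an equally elementary argument for the sigmoid networks studied by \citet{DIn25}.

\section{Conclusion}
We proved the color-complexity bound on GNNs' VC dimension from first principles. One auxiliary polynomial and one pigeonhole step per layer replace both the translation to FNNs and the appeal to real algebraic geometry.

\appendix

\section{Proofs}\label{app:proofs}
Sections~\ref{app:lemma} and~\ref{app:main} form the complete proof of the main theorem. The other two subsections are independent of them.

\subsection{Proof of Lemma~\ref{lem:patterns}}\label{app:lemma}
\begin{proof}
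The case $k=0$ is trivial. For $k\ge1$, let $X\subset\Rb^k$ contain one point for each pattern, and put $M\coloneqq spD$.

\smallskip\noindent\textbf{Separating the points.} Sort the finitely many values $f_i(\xb)$ with $i\in[s]$ and $\xb\in X$. Whenever two consecutive values lie in different intervals, take their midpoint. This gives numbers $c_1,\dots,c_r$ with $r<p$, so
\[
g\coloneqq\prod_{i=1}^s\prod_{\ell=1}^r(f_i-c_\ell)
\]
has degree less than $M$ and no zero in $X$. At any two distinct points of $X$, some factor of $g$ takes opposite signs. Hence, $g$ has a zero in every connected set containing both points.

\smallskip\noindent\textbf{Moving to maxima.} Choose $\lambda>0$ so large that
\[
F\coloneqq\lambda g^2-\bigl(x_1^{2M}+\dots+x_k^{2M}\bigr)
\]
is positive on $X$. The open set $\{F>0\}$ contains no zero of $g$, so the points of $X$ lie in different components of it. Each component is open, and it is bounded because $\deg g^2<2M$. Since $F$ vanishes on its boundary, the maximum of $F$ over its closure is attained inside the component. We thus get a set $Z$ of $|X|$ points at which $\nabla F=0$, that is,
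\begin{equation}\label{eq:rewrite}
x_j^{2M-1}=\frac{\lambda}{2M}\,\frac{\partial (g^2)}{\partial x_j}\qquad\text{on $Z$, for all $j\in[k]$.}
\end{equation}

\smallskip\noindent\textbf{Counting the maxima.} The right-hand side of \eqref{eq:rewrite} has degree less than $2M-1$. So a monomial with an exponent of at least $2M-1$ agrees on $Z$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $Z$ with a linear combination of the $(2M-1)^k$ monomials whose exponents are all below $2M-1$. As $Z$ is finite, every function $Z\to\Rb$ is the restriction of a polynomial. Comparing dimensions gives $|X|=|Z|\le(2M-1)^k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Suppose that $G_1,\dots,G_m\in\cG_{d,\le u}$ are shattered. Let $S_1\subset\Rb^P$ consist of $2^m$ parameter vectors, one for each labeling. We treat reading off the label as a layer $L+2$ with $P_{L+2}\coloneqq0$ parameters, which applies the indicator function $\sigma_{L+2}$ of $(1/2,\infty)$ to $\gnn_\Theta(G_i)$. All activation functions then have at most $2p$ pieces.

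The \emph{inputs} of layer $t$ are the scalars to which $\sigma_t$ is applied on the $m$ graphs, viewed as functions of $\Theta$, and its \emph{outputs} are the results. For $t\le L$, vertices with the same color $C_t$ have the same inputs, by \eqref{eq:wl} and \eqref{eq:gnn}. The last two layers have one input per graph. Hence, every layer has at most $mud$ distinct inputs.

\smallskip\noindent\textbf{One pigeonhole step per layer.} Let $D_1\coloneqq1$ and $D_{t+1}\coloneqq\delta D_t+1$, so that $D_t\le D$ for $t\le L+2$. Let $k_t\coloneqq P_t$ if $\delta=0$ and $k_t\coloneqq P$ otherwise, so that $k_1+\dots+k_{L+2}=Q$. We construct sets $S_1\supseteq S_2\supseteq\dots\supseteq S_{L+3}$ with the following property for $t\le L+2$.
\begin{quote}
On $S_t$, each input of layer $t$ agrees with a polynomial in $\Theta$ of degree at most $D_t$. If $\delta=0$, this polynomial involves only the parameters of layer $t$.
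\end{quote}
The property holds for $t=1$ by \eqref{eq:gnn}. Suppose that it holds for $t$. We apply Lemma~\ref{lem:patterns} to these at most $mud$ polynomials in $k_t$ variables and to the pieces of $\sigma_t$. Let $S_{t+1}$ consist of the vectors in $S_t$ that share one most frequent pattern. Then
\begin{equation}\label{eq:step}
|S_t|\le(4pudDm)^{k_t}\,|S_{t+1}|.
\end{equation}
On $S_{t+1}$, each input of layer $t$ stays in one piece of $\sigma_t$. So each output agrees there with a polynomial of degree at most $\delta D_t$, which is a constant if $\delta=0$. For $t\le L$, an input of layer $t+1$ is a bias plus a sum of such outputs, each multiplied by a weight of layer $t+1$. For $t=L+1$, it is itself such an output. In both cases, the property holds for $t+1$.

\smallskip\noindent\textbf{Solving for $m$.} All vectors in $S_{L+3}$ induce the same labeling, so $|S_{L+3}|=1$. Multiplying the inequalities \eqref{eq:step} and using $y\le2^y$ for $y=m/(2Q)$, we get
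\[
2^m\le(4pudDm)^Q\le(8pudDQ)^Q\,2^{m/2}.
\]
Taking logarithms proves \eqref{eq:explicit}. Finally, $d\le P$ and $L+2\le P$, so $Q\le P^2$ and $D\le P\max(1,\delta)^{L+1}$. Therefore,
\[
m\le2Q\log(8puP^4)+2Q(L+1)\log\max(1,\delta).
\]
Substituting $Q=P$ for $\delta=0$ and $Q=(L+2)P$ for $\delta\ge1$ gives the three stated bounds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:order}}
We represent colors by linearly independent vectors, following \citet{Mor19}, and use the same step once more in the readout.
\begin{proof}
By \eqref{eq:wl}, graphs that are not distinguished after $L$ iterations receive the same output from every GNN in $\GNN(L)$. This proves the upper bound.

For the lower bound, we first note that a ReLU layer of width $r$ can map any $r$ distinct vectors $\xb_1,\dots,\xb_r$ to linearly independent ones. Indeed, choose a linear form $\varphi$ that is injective on them, and number them so that the values $y_i\coloneqq\varphi(\xb_i)$ increase. With any $y_0<y_1$, the matrix $\bigl(\max(0,\varphi(\xb_i)-y_{j-1})\bigr)_{i,j\in[r]}$ is triangular with positive diagonal.

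Now take $m\coloneqq m_{n,d,L}$ pairwise distinguished graphs. They have at most $nm$ vertices in total. Encode the features occurring in them by distinct unit vectors; in $\GNN(L)$, this can be made part of the first layer. Suppose that $\hb^{(t-1)}$ represents the colors $C_{t-1}$ by linearly independent vectors. A sum of such vectors determines the multiset of its summands. Hence, the pairs $\bigl(\hb^{(t-1)}_v,\sum_{w\in N(v)}\hb^{(t-1)}_w\bigr)$ correspond bijectively to the colors $C_t(v)$, and a ReLU layer of width at most $nm$ makes them linearly independent. After $L$ layers, the $m$ graphs therefore have distinct sums $\sum_v\hb^{(L)}_v$. A ReLU layer in the readout makes these linearly independent, and a final linear form gives them any prescribed labels.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bits}}
We use the degree test of \citet{Dan24}, with cliques in place of their stars.
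\begin{proof}
For $i\in[b]$, let $G_i$ be the disjoint union of the cliques $K_j$ over all $j\in[2^b-1]$ whose $i$th binary digit is $1$, with all features equal to $(1,0,\dots,0)$. This graph has one color per clique, so its color complexity is $2^{b-1}$.

We use only the first coordinate and the activation function $\Lambda(x)\coloneqq\max(0,1-|x-1|)$. For $k\in\{0,\dots,2^b-1\}$, let the first layer of $\gnn_k$ compute $\Lambda(|N(v)|+2-k)$, which is $1$ on the vertices of $K_k$ and $0$ on all others. Later layers copy this value, which is possible because $\Lambda$ fixes $0$ and $1$. The readout takes the sum and has the identity as its activation function. Then $\gnn_k(G_i)=k\ge1$ if the $i$th digit of $k$ is $1$, and $\gnn_k(G_i)=0$ otherwise. Hence, these $2^b$ GNNs of bitlength $\cO(b)$ shatter $G_1,\dots,G_b$, and they are too few to shatter $b+1$ graphs.
\end{proof}

\end{document}
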